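\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\tth}{\tilde\theta}
\DeclareMathOperator{\dist}{dist}

\title{Learning Unobserved Species from Eight Tagged Agents:\\
Identifiability and Convergence Theory for Multispecies Particle Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nonparametric theory for learning interaction kernels in multi-species particle systems assumes that every agent is tracked. We show that eight agents of a single species suffice, whatever the dimension, the number of species and the number of agents. Under an explicit generic condition on the slopes of the kernels at the origin, the law of these eight trajectories on an arbitrarily short time interval determines the number $K$ of species, every population size, and all $K^2$ kernels. This includes the kernels between species that are never observed. The kernels are $C^3$ functions of no prescribed form, and the initial law is unknown and need not be a product. For independent initial positions we prove a stability estimate whose constant is polynomial in the number of agents. It implies that a Gaussian process posterior based on $M$ noisy experiments contracts in the supremum norm at a rate $M^{-\alpha_s}$, where $\alpha_s\to1/2$ as the smoothness $s$ grows. The proofs use the fact that a radial force is generically not smooth at zero separation. We exhibit systems with smooth forces in which no estimator attains any polynomial rate.
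\end{abstract}

\section{Introduction}

Predators and prey, leaders and followers, and mixtures of cells are often modeled by agents of several species that interact through kernels depending on pairwise distance. Feng, Kulick and Tang \cite{FKT} proposed a Gaussian process (GP) method for learning the four kernels of a two-species system, and analyzed it under a coercivity condition. Their data contain the position, the noisy velocity and the species of every agent. The velocities are then linear in the kernels, and the problem is a regression.

Such complete data are often unavailable. A few animals in a herd carry transmitters while their predators carry none, and followers can be surveyed while their leaders cannot. This raises the question of how much of a multi-species system can be learned from a few members of one species. The regression structure is now lost. A kernel between two unobserved species appears in no equation for an observed agent, and its argument is never seen. The unobserved coordinates may outnumber the observed ones by any factor, and their number is itself unknown. We prove that, generically, all the kernels can nevertheless be learned.

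\paragraph{Our contributions}
\begin{itemize}
\item \emph{Identifiability.} Eight tagged agents determine the number of species, the population sizes and all kernels (Theorem~\ref{thm:id}). The result is global and nonparametric, holds at finite $N$, and needs neither independent initial positions nor a coercivity hypothesis.
\item \emph{Stability.} For independent initial positions, initial positions and noisy velocities of the tags at two times $0$ and $\tau$ determine the system in a Lipschitz manner, up to an error $\tau^{\beta s}$ for $C^s$ kernels and densities (Theorem~\ref{thm:stab}). The constant is polynomial in $N$ and $1/\tau$.
\item \emph{Convergence rates.} We obtain a polynomial risk bound, and the same contraction rate for a GP posterior (Theorem~\ref{thm:rate}). For $C^\infty$ kernels and densities, every exponent below $1/2$ is attained. No exponent above $1/2$ is possible.
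\item \emph{A lower bound.} If the generic condition is dropped, the minimax risk can decay more slowly than every power of $M$, even when all agents of the observed species are tagged (Theorem~\ref{thm:lower}).
\end{itemize}

\subsection*{Relevant Works}

Nonparametric learning of kernels from fully observed systems is developed in \cite{LZTM,LMT,WSL,FKT}. Lang, Wang, Lu and Maggioni \cite{LWLM} also learn latent interaction types, and Nash, Pavliotis and Kantas \cite{NPK} study likelihood inference for several species. Both observe all agents. Pavliotis and Zanoni \cite{PZ} estimate the kernel of a one-dimensional, single-species diffusion from one particle, in the joint large-time and mean-field limit. The detection of hidden units in networks is studied in \cite{HCPT}.

The closest work is that of Sharrock, Kantas and Pavliotis \cite{SKP}. They estimate a finite-dimensional parameter of a multi-species diffusion from a few particles, possibly all of one species. They determine what their objective identifies in linear models, give a criterion implying local identifiability for cycles of Kuramoto type, and exhibit a nonlinear model in which a parameter of an unobserved species is identified. At finite $N$ their estimator is in general biased. They observe one long stochastic trajectory, whereas we follow \cite{FKT} and observe many short deterministic ones. We know of no earlier nonparametric identifiability theorem or rate for the interactions of unobserved species.

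Several of our tools are classical. The measures $\pi_{pq}$ of Appendix~\ref{app:local} are Palm measures, and Appendix~\ref{app:stab} separates the species by Prony's method. Recovering a profile from moments of randomly shifted copies is the idea behind multi-target detection \cite{BBLLS}. Interpolation is a standard way to compensate for a loss of derivatives in inverse problems \cite{SU}. The passage from stability to posterior contraction with rescaled GP priors follows Monard, Nickl and Paternain \cite{MNP}. The new ingredient is the pair of local statistics in Section~\ref{sec:detect}, which locate an untagged agent and measure its velocity.

\paragraph{Notations and Preliminaries}
The norm of $C^s$ includes all derivatives of order at most $s$, and derivatives at an endpoint are one-sided. The Hellinger distance is defined by $d_H^2(P,\tilde P)=\int(\sqrt{dP}-\sqrt{d\tilde P})^2$. By Cauchy--Schwarz,
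\begin{equation}\label{eq:hell}
\Big|\int T\,d(P-\tilde P)\Big|\le d_H(P,\tilde P)\Big(2\int T^2\,d(P+\tilde P)\Big)^{1/2}.
\end{equation}
When two systems $\theta,\tth$ are compared, a tilde marks the quantities of the second.

\paragraph{Organization of the paper}
Section~\ref{sec:setup} defines the model and the data. Section~\ref{sec:method} introduces the prior and the local statistics. Section~\ref{sec:theory} states the theorems, Section~\ref{sec:examples} applies them to examples, and Section~\ref{sec:conclusion} lists what remains open. All proofs are in the appendices.

\section{Model Setup and Problem Formulation}\label{sec:setup}

Let $D\subset\R^d$, $d\ge1$, be a compact convex set with nonempty interior and diameter $R$. There are $N$ agents, divided into $K$ species of sizes $N_1,\dots,N_K$, and $q(k)$ denotes the species of agent $k$. The dynamics are
\begin{equation}\label{eq:ode}
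\dot x_i=U_{q(i)}(x_i),\qquad U_p(x)=\sum_{k=1}^Nf^{p\,q(k)}(x_k-x),\qquad f^{pq}(u)=\frac1N\phi^{pq}(|u|)\,u .
\end{equation}
Thus $U_p$ is the velocity field felt by species $p$. No symmetry between $\phi^{pq}$ and $\phi^{qp}$ is assumed. For $K=2$ this is the model of \cite{FKT}.

Agents $1,\dots,8$ belong to species 1 and are called \emph{tags}. All other agents are \emph{hidden}. Species $q$ has $m_q$ hidden agents, so $m_1=N_1-8$ and $m_q=N_q$ for $q\ge2$.

\begin{assumption}\label{ass}
Each $\phi^{pq}$ lies in $C^3([0,2R])$ and is continued as a constant beyond $2R$. Each $m_q$ is at least $2$. The initial configuration takes values in $D^N$ and has a continuous, strictly positive density $\rho$ there.
\end{assumption}

The continuation only serves to define the flow for all times. A \emph{system} is a tuple $\theta=(K,(N_q),(\phi^{pq}),\rho)$ satisfying Assumption~\ref{ass}. Put
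\[
b_q=\frac1N(\phi^{1q})'(0).
\]

\begin{definition}
A system is \emph{nondegenerate} if the $K+1$ numbers $0,(\phi^{11})'(0),\dots,(\phi^{1K})'(0)$ are distinct. It is \emph{$B$-nondegenerate} if any two of them differ by at least $1/B$.
\end{definition}

Nondegeneracy is an open and dense condition, and it holds almost surely under independent Mat\'ern priors with $C^3$ paths. It places no restriction on $\phi^{pq}$ for $p\ge2$.

In each experiment a new initial configuration is drawn from $\rho$, and we record
\begin{equation}\label{eq:data}
Y=\big(x_i(0),\ \dot x_i(0)+\sigma\epsilon_i,\ \dot x_i(\tau)+\sigma\epsilon_i'\big)_{i=1}^8 .
\end{equation}
Here $\tau>0$ and $\sigma\ge0$ are known, and $\epsilon_i,\epsilon_i'$ are independent standard Gaussian vectors, independent of the configuration. We write $P^\tau_\theta$ for the law of $Y$. These data are a subset of those in \cite{FKT} with two observation times. The observer does not choose where the tags start. The problem is to recover the sizes and the kernels from $M$ independent copies $Y^{(1)},\dots,Y^{(M)}$.

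For the quantitative results we fix $K$, an integer $s\ge3$ and $B\ge1$. Let $\Theta=\Theta(s,B,\bar N)$ be the set of systems with $K$ species such that
\[
N\le\bar N,\qquad \rho=\prod_{k=1}^N\mu_{q(k)}(x_k),\qquad
\|\phi^{pq}\|_{C^s([0,2R])}\le B,\qquad \|\mu_q\|_{C^s(D)}\le B,\qquad \mu_q\ge1/B,
\]
where the $\mu_q$ are unknown probability densities on $D$. Errors are measured by
\[
\dist(\theta,\tth)=\min\ \max_{p,q}\Big(|N_q-\tilde N_q|+\|\phi^{pq}-\tilde\phi^{pq}\|_{L^\infty([0,R])}+\|\mu_q-\tilde\mu_q\|_{L^\infty(D)}\Big),
\]
the minimum being over the relabelings of species $2,\dots,K$ of $\tth$. An error below $1$ means that all population sizes are exact.

\section{Methodology}\label{sec:method}

\subsection{Prior}

Let $\xi^{pq}$ and $\xi_q$ be independent centered Gaussian random elements of $C^s([0,2R])$ and $C^s(D)$ respectively. Mat\'ern processes of smoothness $\nu>s$ are an example. Set
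\[
\varepsilon_M=M^{-s/(2s+d)},\qquad \lambda_M=(M\varepsilon_M^2)^{-1/2}.
\]
The prior $\Pi$ draws the population sizes uniformly among those with $m_q\ge2$ and $N\le\bar N$, and independently sets
\[
\phi^{pq}=\lambda_M\xi^{pq},\qquad \mu_q\propto\exp(\lambda_M\xi_q).
\]
As in \cite{FKT}, the prior covariance is rescaled with the sample size.

\subsection{Posterior}

For $\sigma>0$ the law $P_\theta^\tau$ has a density $p^\tau_\theta$, obtained by integrating the Gaussian likelihood over the hidden initial positions. The posterior is
\[
\Pi(d\theta\mid Y^{(1)},\dots,Y^{(M)})\propto\prod_{m=1}^Mp_\theta^\tau(Y^{(m)})\,\Pi(d\theta).
\]
It is not Gaussian, so its analysis cannot be reduced to kernel ridge regression.

\subsection{Detecting a hidden agent}\label{sec:detect}

The analysis rests on two statistics. Fix $z,z'\in D$, a unit vector $e$ and a small $h>0$. Consider the configuration of tags
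\begin{equation}\label{eq:config}
x_{1+j}=z+jhe,\qquad x_{5+j}=z'+jhe,\qquad j=0,1,2,3,
\end{equation}
and define, at time $0$,
\begin{equation}\label{eq:stats}
Q_\circ=h^{-2}\,e\cdot(\dot x_1-3\dot x_2+3\dot x_3-\dot x_4),\qquad
W=h^{-1}\,e\cdot(\ddot x_1-2\ddot x_2+\ddot x_3).
\end{equation}
Let $Q_\circ'$ be the analogue of $Q_\circ$ for tags $5,\dots,8$.

The force $f^{1q}$ is the sum of $b_q|u|u$ and a smoother function. The differences in \eqref{eq:stats} suppress everything smooth, and with it all distant agents. A hidden agent of species $q$ within $O(h)$ of $z$ leaves a signal in $Q_\circ$ proportional to $b_q$, and a signal in $W$ that is linear in its velocity relative to the tags. The second group of tags detects another hidden agent at $z'$. The dependence of the first agent's velocity on $z'$ then reveals the force between the two. Appendix~\ref{app:local} makes this precise.

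\section{Learning theory}\label{sec:theory}

\subsection{Identifiability}

\begin{theorem}[Eight tags determine the system]\label{thm:id}
Let $\theta$ be a nondegenerate system. Let $\tth$ be a system that either is nondegenerate or has $\tilde K\le K$. Suppose that $P_\theta^\tau=P_{\tth}^\tau$ along a sequence $\tau\downarrow0$. Then $\tilde K=K$ and, after relabeling species $2,\dots,K$,
\[
\tilde N_q=N_q\quad\text{and}\quad\tilde\phi^{pq}=\phi^{pq}\ \text{ on }[0,R]\qquad\text{for all }p,q .
\]
\end{theorem}

The hypothesis holds if the eight trajectories have the same law on some interval $[0,T]$. The densities $\rho$ and $\tilde\rho$ are not assumed to be equal or exchangeable. The proof is in Appendix~\ref{app:id}.

\subsection{Well-posedness of the inverse problem}

The next estimate plays the role that coercivity plays for fully observed systems. From now on $C_0$ denotes constants depending only on $d,D,K,s,B,\sigma$, and
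\[
\beta=\frac1{24(34d+8K+6)} .
\]

\begin{theorem}[Stability]\label{thm:stab}
Let $\theta,\tth\in\Theta(s,B,\bar N)$, with $\theta$ $B$-nondegenerate. For every $0<\tau\le1$,
\[
\dist(\theta,\tth)\le C_0\bar N^{C_0}\Big(\tau^{-4d-2}\,d_H(P^\tau_\theta,P^\tau_{\tth})+\tau^{\beta s}\Big).
\]
\end{theorem}

No nondegeneracy is required of $\tth$. Although only two times are observed, the order of the discretization error grows without bound with $s$. The proof is in Appendix~\ref{app:stab}.

\subsection{Analysis of reconstruction error}

Define
\[
\tau_M=\varepsilon_M^{1/(\beta s+4d+2)},\qquad
\alpha_s=\frac{s}{2s+d}\cdot\frac{\beta s}{\beta s+4d+2}.
\]

\begin{theorem}[Convergence rates]\label{thm:rate}
Let $\sigma>0$ and $\tau=\tau_M$.
\begin{enumerate}
\item[(a)] There is an estimator $\hat\theta$ such that, for every $M$ and every $B$-nondegenerate $\theta\in\Theta(s,B,\bar N)$,
\[
\E_\theta\dist(\theta,\hat\theta)\le C_0\bar N^{C_0}M^{-\alpha_s}.
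\]
\item[(b)] Let the true system $\theta_0$ be nondegenerate, with $K$ species, $N\le\bar N$ and independent initial positions. Suppose that each $\phi^{pq}$ lies in the reproducing kernel Hilbert space (RKHS) of $\xi^{pq}$, and that $\mu_q\propto e^{w_q}$ with $w_q$ in the RKHS of $\xi_q$. Then for some constant $L$,
\[
\Pi\big(\dist(\theta_0,\theta)>LM^{-\alpha_s}\ \big|\ Y^{(1)},\dots,Y^{(M)}\big)\longrightarrow0\quad\text{in probability}.
\]
\end{enumerate}
\end{theorem}

By (a), a number of experiments polynomial in $\bar N$ and in the inverse accuracy is enough. The RKHS of a Mat\'ern process is a Sobolev space. So if the true kernels and densities are $C^\infty$, then for every $\eta>0$ a sufficiently smooth Mat\'ern prior contracts at the rate $M^{-1/2+\eta}$, using a time step $\tau_M\ge M^{-\eta}$.

\subsection{Lower bounds}

\begin{theorem}\label{thm:lower}
Let $\sigma>0$ and $s\ge3$.
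\begin{enumerate}
\item[(a)] Fix $\theta\in\Theta$ and a pair $(p,q)$. Over any $C^s$ neighborhood of $\phi^{pq}$, with the rest of $\theta$ known, the minimax risk for $\phi^{pq}$ in $L^\infty([0,R])$ is at least $cM^{-1/2}$, with $c>0$ independent of $M$ and $\tau\le1$.
\item[(b)] Let $D=[-1,1]^d$, let $\rho$ be uniform, and let $K=2$, $N_2=2$ and $\phi^{21}=0$. Suppose that $f^{11}$ and $f^{12}$ are $C^\infty$ on $\{|u|\le2R\}$, and that only $\phi^{22}$ is unknown. There is $\tau_0>0$ such that, for every $a>0$, some $c>0$ satisfies
\[
\inf_{\hat\phi}\ \sup_{\|\phi^{22}\|_{C^s}\le1}\E\|\hat\phi-\phi^{22}\|_{L^\infty([0,R])}\ge cM^{-a}\qquad\text{for all $M$ and all }\tau\le\tau_0 .
\]
This remains true if \eqref{eq:data} is recorded for every agent of species 1.
\end{enumerate}
\end{theorem}

Theorems~\ref{thm:rate} and~\ref{thm:lower} are proved in Appendix~\ref{app:rates}.

\section{Examples}\label{sec:examples}

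\subsection{Aggregation and predator--prey dynamics}

The experiments of \cite{FKT} use uniform initial positions in a square and replace singular kernels near the origin by exponentials $ae^{-br}$. The junction is only $C^1$, so it must be smoothed for Assumption~\ref{ass} to hold. This does not change the slopes at the origin.

In their repulsive example $N_1=N_2=10$ and $\phi^{12}=\phi^{11}/2$, with nonzero slope at the origin, so the system is nondegenerate. In their migratory predator--prey example the two slopes are $-16e^{8/3}$ and $-48e^2$. Hence eight of the twenty prey determine that there are exactly three predators, how the predators pursue the prey, and that the predators ignore one another.

\subsection{Leaders and followers}

Take two hidden leaders that ignore their followers, so that $\phi^{21}=0$. If $\phi^{11}=e^{-r}$ and $\phi^{12}=2e^{-r}$, Theorem~\ref{thm:rate} estimates the interaction between the leaders at the rate $M^{-\alpha_s}$. If instead $\phi^{11}=e^{-r^2}$ and $\phi^{12}=2e^{-r^2}$, Theorem~\ref{thm:lower} excludes every polynomial rate.

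Identifiability itself also needs some condition. Suppose $K=2$ and that $\phi^{12},\phi^{21}$ are constants. Species 1 then feels species 2 only through its center of mass, and the internal forces of species 2 cancel in the equation for that center. So $\phi^{22}$ has no effect on species 1.

\section{Conclusion and Future Work}\label{sec:conclusion}

Generically, eight agents of one species determine the sizes and interaction laws of a whole multi-species system, and smooth laws can be learned from them at a nearly parametric rate.

Several questions remain. The constant $\beta$ is very small and has not been optimized, and we do not know the minimax exponent at finite $s$. The rates assume a known $K$ and independent initial positions, although Theorem~\ref{thm:id} assumes neither. Nondegeneracy requires every species to act directly on the tagged one, so food chains with purely indirect influence are not covered. We do not claim that eight is the least possible number of tags, and we have not addressed the computation of the posterior.

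\appendix
\section*{Appendix}

\section{Local statistics and their limits}\label{app:local}

This appendix does not use nondegeneracy. For a general system, constants may depend on the system. When $\rho=\prod_k\mu_{q(k)}$, they depend on it only through bounds on $\|\phi^{pq}\|_{C^3([0,R])}$ and $\|\mu_q\|_{C^1(D)}$, and polynomially on $N$. Indeed, in that case $N$ enters only through sums and union bounds over a bounded number of agents at a time.

Fix a unit vector $e$ and define
\[
\Gamma(u)=|u|\,(e\cdot u),\qquad G(u)=\Gamma(u)-2\Gamma(u-e)+\Gamma(u-2e),\qquad H(u)=G(u)-G(u-e).
\]

\begin{lemma}\label{lem:profile}
The functions $H$ and $\nabla G$ are continuous and have the following properties.
\begin{enumerate}
\item[(i)] $|H(u)|+|\nabla G(u)|\le C(1+|u|)^{-1}$, and $\sum_{j=0}^3H(je)=4$.
\item[(ii)] $0\le H\le3$. The value $3$ is attained exactly at $u_*=\frac32e$, and $\nabla G(u_*)=2e$.
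\item[(iii)] For integers $n>d$, $\int H^n=c_n$ and $\int H^n\nabla G=c_n'e$, where $c_n,c_n'\in(0,\infty)$ do not depend on $e$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $\Gamma$ is $C^1$, homogeneous of degree $2$ and smooth away from $0$. Its third derivatives are therefore $O(1/|u|)$, which gives the decay.

Write $u=te+v$ with $v\perp e$. The third distributional derivative of $\Gamma$ in $t$ is the measure
\[
\gamma_v=3|v|^4(t^2+|v|^2)^{-5/2}\,dt\quad(v\ne0),\qquad \gamma_0=4\delta_0 .
\]
It is positive, and it has mass $4$ because $\partial_t^2\Gamma\to\pm2$ as $t\to\pm\infty$. Let $\Sigma_j$ be the $j$-fold convolution of $1_{[0,1]}$. Then $H=\Sigma_3*\gamma_v$ and $\partial_tG=\Sigma_2*\gamma_v\ge0$, the convolutions being in $t$. The spline $\Sigma_3$ takes the values $0,\frac12,\frac12,0$ at $0,1,2,3$ and has its unique maximum $\frac34$ at $\frac32$. Also $\Sigma_2(\frac32)=\frac12$. Finally, $G$ and $H$ are even in $v$, so the components of $\nabla G(u_*)$ and $\int H^n\nabla G$ orthogonal to $e$ vanish. All the remaining claims follow.
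\end{proof}

Put $\delta=h^{3/4}$ and take $h$ so small that $3h<\delta$. Call $(z,z')$ \emph{admissible} if the open balls $\cB,\cB'$ of radius $\delta$ about $z,z'$ are disjoint and contained in $D$. Place the tags as in \eqref{eq:config} and write $u_k=(x_k-z)/h$.

\begin{lemma}\label{lem:expand}
Uniformly over admissible pairs and over all hidden positions in $D$,
\begin{align*}
Q_\circ&=4b_1+\sum_{k>8,\ x_k\in\cB}b_{q(k)}H(u_k)+O(h^{1/4}),\\
W&=\sum_{k>8,\ x_k\in\cB}b_{q(k)}\nabla G(u_k)\cdot\big(U_{q(k)}(z)-U_1(z)\big)+O(h^{1/4}).
\end{align*}
The first formula also holds for $Q_\circ'$, with $z',\cB'$ in place of $z,\cB$.
\end{lemma}

\begin{proof}
For $\phi\in C^3$ let $\psi(r)=\phi(r)-\phi(0)-\phi'(0)r$. Then $|\psi^{(j)}(r)|\le Cr^{2-j}$ for $j\le2$, and $|\psi'''|\le C$. So the derivatives of $\psi(|u|)u$ of order $j\le3$ are $O(|u|^{3-j})$, and this function is $C^{2,1}$. Consequently every $f^{pq}$ is $C^{1,1}$, and
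\[
F_k:=e\cdot f^{1\,q(k)}=b_{q(k)}\Gamma+\text{a $C^{2,1}$ function}.
\]
The corresponding norms are bounded by a multiple of the $C^3$ norm of the kernel.

Third differences of a $C^{2,1}$ function are $O(h^3)$, so $Q_\circ=\sum_{k=1}^Nb_{q(k)}H(u_k)+O(h)$. Tags $1,\dots,4$ contribute $4b_1$. Agents outside $\cB$ have $|u_k|\ge h^{-1/4}$ and contribute $O(h^{1/4})$.

Next, $e\cdot\ddot x_i=\sum_k\nabla F_k(x_k-x_i)\cdot(\dot x_k-\dot x_i)$. Fix $k$ and write the summand as $a_i\cdot w_i$. We have
\[
a_1\cdot w_1-2a_2\cdot w_2+a_3\cdot w_3
=(a_1-2a_2+a_3)\cdot w_1+2(a_3-a_2)\cdot(w_2-w_1)+a_3\cdot(w_1-2w_2+w_3).
\]
The last two terms are $O(h^2)$, because $\dot x_i=U_1(x_i)$ and both $F_k$ and $U_1$ are $C^{1,1}$. Moreover $a_1-2a_2+a_3=hb_{q(k)}\nabla G(u_k)+O(h^2)$. Hence
\[
W=\sum_{k=1}^Nb_{q(k)}\nabla G(u_k)\cdot(\dot x_k-U_1(z))+O(h).
\]
Agents outside $\cB$ again contribute $O(h^{1/4})$. Those inside satisfy $\dot x_k=U_{q(k)}(z)+O(\delta)$. In particular tags $1,\dots,4$ contribute $O(\delta)$.
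\end{proof}

Let $\PP^h$ and $\E^h$ denote probability and expectation given \eqref{eq:config}, defined through the continuous conditional density of the hidden positions. The ball $\cB$ contains a hidden agent with probability $O(\delta^d)$, so
\begin{equation}\label{eq:mean}
\E^hQ_\circ=4b_1+O(h^{1/4}).
\end{equation}
The centered statistics $Q=Q_\circ-\E^hQ_\circ$ and $Q'=Q'_\circ-\E^hQ_\circ'$ therefore satisfy Lemma~\ref{lem:expand} without the term $4b_1$.

We now define finite measures $\pi_{pq}=\pi_{pq}^{z,z'}$ on $\R^d\times\R^d$. Put tags $1,\dots,4$ at $z$ and tags $5,\dots,8$ at $z'$, and let $\rho_{z,z'}$ be the conditional density of the hidden positions. For distinct hidden agents $k$ of species $p$ and $l$ of species $q$, put $x_k=z$ and $x_l=z'$, and let $y\in D^{N-10}$ collect the other hidden positions. Set
\begin{equation}\label{eq:palm}
\int\Xi(w,v)\,\pi_{pq}(dw,dv)=\sum_{k,l}\int\Xi\big(U_p(z)-U_1(z),\,U_1(z)\big)\,\rho_{z,z'}\,dy ,
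\end{equation}
where the sum runs over all such ordered pairs. These measures do not depend on $e$ or $h$.

\begin{proposition}\label{prop:limit}
Let $n_0=8d+2$ and $\Psi(a,a',a'',v)=(aa')^{n_0}\Psi_0(a,a',a'',v)$, with $\Psi_0$ locally Lipschitz. For admissible $(z,z')$,
\[
h^{-2d}\,\E^h\Psi(Q,Q',W,\dot x_1)
=\sum_{p,q}\iiint\Psi\big(b_pH(u),\,b_qH(u'),\,b_p\nabla G(u)\cdot w,\,v\big)\,du\,du'\,\pi_{pq}(dw,dv)+\cE ,
\]
where $\cE\to0$ as $h\to0$. If $\rho=\prod_k\mu_{q(k)}$ with $\mu_q\in C^1(D)$, then $|\cE|\le Ch^{1/4}$, uniformly in $z,z',e$.
\end{proposition}

\begin{proof}
All arguments of $\Psi$ are bounded. If one of the two balls contains no hidden agent, then $|\Psi|\le Ch^{n_0/4}\le Ch^{2d+1/4}$. The probability that $\cB\cup\cB'$ contains three or more hidden agents is at most $C\delta^{3d}\le Ch^{2d+1/4}$. Both cases contribute $O(h^{1/4})$ to the left side.

It remains to sum, over $k\ne l$, the events that $k$ is the only hidden agent in $\cB$ and $l$ is the only one in $\cB'$. Let $p,q$ be their species, and write $x_k=z+hu$ and $x_l=z'+hu'$. Let $(w,v)$ be the argument of $\Xi$ in \eqref{eq:palm}. Moving the tags and $x_k,x_l$ to the centers of their balls changes the fields by $O(\delta)$. By Lemma~\ref{lem:expand},
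\[
(Q,Q',W,\dot x_1)=\big(b_pH(u),\,b_qH(u'),\,b_p\nabla G(u)\cdot w,\,v\big)+O(h^{1/4}).
\]
Since $|u|,|u'|\le h^{-1/4}$, the first two coordinates on both sides are bounded by $C(1+|u|)^{-1}$ and $C(1+|u'|)^{-1}$. Dropping the remainder thus changes $\Psi$ by at most
\[
Ch^{1/4}(1+|u|)^{1-n_0}(1+|u'|)^{1-n_0}.
\]
This is integrable in $(u,u')$, and $dx_k\,dx_l=h^{2d}\,du\,du'$, so the total cost is $O(h^{1/4})$.

Now replace the conditional density by $\rho_{z,z'}$ evaluated at $x_k=z$, $x_l=z'$. By uniform continuity this costs $o(1)$. In the product case it only replaces $\mu_p(x_k)\mu_q(x_l)$ by $\mu_p(z)\mu_q(z')$, and costs $O(\delta)$. Finally, allow the other hidden agents into the balls, at a cost $O(\delta^d)$, and extend $u,u'$ to all of $\R^d$, at a cost $O(h^{(n_0-d)/4})$.
\end{proof}

\section{Proof of identifiability}\label{app:id}

\begin{proof}[Proof of Theorem~\ref{thm:id}]
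\emph{Step 1: reduction to the local statistics.}
The Gaussian characteristic function has no zeros, so the noiseless versions of \eqref{eq:data} have the same law in both systems. Letting $\tau\downarrow0$ in $(\dot x_i(\tau)-\dot x_i(0))/\tau$ shows that $(x_i,\dot x_i,\ddot x_i)_{i\le8}$ has the same law at time $0$. In each system the conditional law given the tag positions is weakly continuous in those positions, which have a positive density on $D^8$. So the conditional laws agree at every configuration of tags.

Fix distinct interior points $z,z'$ of $D$, which are admissible for small $h$. The law of $(Q_\circ,Q_\circ',W,\dot x_1)$ under $\PP^h$ is the same in both systems, and hence so is that of $(Q,Q',W,\dot x_1)$. By \eqref{eq:mean}, $b_1=\tilde b_1$.

\emph{Step 2: counting the agents.}
For a set $I$ of hidden agents let $b(I)=3\sum_{k\in I}b_{q(k)}$. For $\lambda>0$ let $j(\lambda)$ be the least size of a set $I$ with $b(I)>\lambda$, or $\infty$ if there is none. Suppose that $\lambda$ differs from all the numbers $b(I)$. We claim that, as $h\to0$,
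\begin{equation}\label{eq:census}
\PP^h(Q>\lambda)\asymp h^{d\,j(\lambda)},
\end{equation}
with the convention $h^\infty=0$.

Let $\eta>0$ be the distance from $\lambda$ to the numbers $b(I)$. By Lemmas~\ref{lem:profile} and~\ref{lem:expand} there is $L$ such that, for small $h$,
\[
Q<b(I)+\eta,\qquad\text{where } I=\{k>8:\ |u_k|\le L,\ b_{q(k)}>0\}.
\]
So $Q>\lambda$ forces $b(I)>\lambda$, and then $|I|\ge j(\lambda)$. As the conditional density is bounded, this gives the upper bound. Conversely, let $I$ attain $j(\lambda)$. Place its members within $ch$ of $z+hu_*$, with $c>0$ small and fixed, and place all other hidden agents outside $\cB$. Then $Q>\lambda$ for small $h$. As the conditional density is bounded below, \eqref{eq:census} follows.

Thus $j=\tilde j$ outside a finite set. The jumps of $j$ occur at three times the partial sums of the positive numbers $b_{q(k)}$, $k>8$, taken in decreasing order. These numbers therefore agree in the two systems, with multiplicity. Applying the argument to $-Q$ gives the same for the negative ones.

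In $\theta$ there are exactly $K$ distinct nonzero values, with multiplicities $m_q$. Under either hypothesis on $\tth$ it follows that $\tilde K=K$ and, after relabeling, that $\tilde b_q=b_q$ and $\tilde m_q=m_q$. The label $1$ is preserved because $b_1=\tilde b_1$. Hence $\tilde N_q=N_q$ for all $q$.

\emph{Step 3: separating the species.}
We show that $\pi_{pq}=\tilde\pi_{pq}$ for all $p,q$. If not, choose among the pairs where this fails one with $(|b_p|,|b_q|)$ lexicographically maximal. For any other such pair $(p',q')$, either $b_{p'}/b_p<1$ or $b_{q'}/b_q<1$, because the $b$'s are distinct. Let $\chi(a)=(a-3+\eta)_+$ with $0<\eta<1$, and apply Proposition~\ref{prop:limit} to both systems with
\[
\Psi=\chi(a/b_p)\,\chi(a'/b_q)\,e^{i(ta''+\zeta\cdot v)},\qquad t\in\R,\ \zeta\in\R^d .
\]
This has the required form, since $\chi$ vanishes near $0$. Subtract the two limits. As $0\le H\le3$, the terms of the pairs $(p',q')$ vanish for small $\eta$. Dividing by $\int\chi(H)>0$ leaves
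\[
\iint\chi(H(u))\,e^{i(tb_p\nabla G(u)\cdot w+\zeta\cdot v)}\,du\,(\pi_{pq}-\tilde\pi_{pq})(dw,dv)=0 .
\]
Divide once more by $\int\chi(H)$ and let $\eta\downarrow0$. By Lemma~\ref{lem:profile} the support of $\chi(H)$ shrinks to $u_*$, so
\[
\int e^{i(2tb_p\,e\cdot w+\zeta\cdot v)}\,(\pi_{pq}-\tilde\pi_{pq})(dw,dv)=0 .
\]
Since $t,e,\zeta$ are arbitrary, the Fourier transform of $\pi_{pq}-\tilde\pi_{pq}$ vanishes. This is a contradiction.

\emph{Step 4: recovering the kernels.}
In the configuration of \eqref{eq:palm}, the agents at $z$ contribute nothing to $U_p(z)$. Those at $z'$ contribute $J^{pq}(z'-z)$, where
\begin{equation}\label{eq:J}
J^{pq}=f^{pq}+4f^{p1},\qquad\text{so that}\qquad f^{pq}=J^{pq}-\tfrac45J^{p1}.
\end{equation}
Since $\rho_{z,z'}>0$, the image of $\pi_{pq}$ under $(w,v)\mapsto w+v$ has support
\[
J^{pq}(z'-z)+\mathcal K_{pq}(z),\qquad
\mathcal K_{pq}(z)=\Big\{\sum_jf^{p\,q(j)}(y_j-z):\ y\in D^{N-10}\Big\},
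\]
where $j$ runs over the remaining hidden agents. The set $\mathcal K_{pq}(z)$ is nonempty and compact, and depends neither on the choice of $k,l$ nor on $z'$.

By Step 3, translating $\mathcal K_{pq}(z)$ by $(J^{pq}-\tilde J^{pq})(z'-z)$ gives $\tilde{\mathcal K}_{pq}(z)$. Distinct translates of a nonempty compact set are distinct, so this vector does not depend on $z'$. Letting $z'\to z$ shows that it is zero. The distances $|z'-z|$ cover $(0,R)$. Now \eqref{eq:J}, the equality $N=\tilde N$ and continuity give $\phi^{pq}=\tilde\phi^{pq}$ on $[0,R]$.
\end{proof}

\section{Proof of the stability estimate}\label{app:stab}

In this appendix $C$ denotes constants of the form $C_0\bar N^{C_0}$. Set
\[
n_1=n_0+2K-1,\qquad A=4n_1+2d+1=34d+8K+5,\qquad h=\tau^{1/(A+1)},\qquad
\kappa=\tau^{-4d-2}d_H(P_\theta^\tau,P_{\tth}^\tau).
\]
Since $\dist(\theta,\tth)\le C$ always holds, we may assume that $\kappa\le1$ and that $\tau\le1/C$, with $C$ as large as needed. Speeds are at most $2RB$ while all distances are at most $2R$. Hence up to time $\tau$ all distances are at most $R_\tau=R(1+4B\tau)\le2R$.

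The symbol $\Delta$ has two possible meanings, and each estimate is claimed for both. One may always take $\Delta=1$. If $N_q=\tilde N_q$ for all $q$, one may also take
\begin{equation}\label{eq:Delta}
\Delta=\max_{p,q}\|\phi^{pq}-\tilde\phi^{pq}\|_{C^3([0,R_\tau])}+\max_q\|\mu_q-\tilde\mu_q\|_{C^1(D)} .
\end{equation}
The first choice will show that the sizes agree. The second makes all approximation errors proportional to the difference of the systems, which is what yields an exponent growing with $s$.

\begin{lemma}\label{lem:moments}
Let $g$ be a monomial of degree at most $2n_1+1$ in the coordinates of $\dot x_1(0),\dots,\dot x_8(0)$, possibly multiplied by one coordinate of some $\ddot x_i(0)$, $i\le8$. Let $\bar g_\theta(x)$ be its conditional expectation given the tag positions $x\in D^8$. Then
\[
\sup_x|\bar g_\theta(x)-\bar g_{\tth}(x)|\le C\tau(\kappa+\Delta).
\]
\end{lemma}

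\begin{proof}
Define $g^\tau$ and $\bar g^\tau_\theta$ in the same way, with $\ddot x_i(0)$ replaced by $(\dot x_i(\tau)-\dot x_i(0))/\tau$. Expand $g^\tau$ in the velocity coordinates. Replace each power $v^n$ by $\sigma^n\mathrm{He}_n(Z/\sigma)$, where $Z$ is the noisy observation of $v$ and $\mathrm{He}_n$ is the probabilists' Hermite polynomial. (If $\sigma=0$, use $Z^n$.) This gives a statistic $T(Y)$ which, in both systems, has conditional mean $\bar g^\tau$ and conditional second moment at most $C\tau^{-2}$.

Fix $x$ and let $\mathcal N=\{x'\in D^8:\max_i|x_i'-x_i|\le\tau\}$. By convexity of $D$, its probability lies between $\tau^{8d}/C$ and $C\tau^{8d}$ in both systems. We have
\[
\int_{\mathcal N}(\bar g^\tau_\theta-\bar g^\tau_{\tth})\,d\mu_1^{\otimes8}
=\int1_{\mathcal N}\,(T-\bar g^\tau_{\tth})\,d(P^\tau_\theta-P^\tau_{\tth}).
\]
By \eqref{eq:hell}, the $\mu_1^{\otimes 8}$-average of $\bar g^\tau_\theta-\bar g^\tau_{\tth}$ over $\mathcal N$ is at most $C\tau^{-4d-1}d_H=C\tau\kappa$ in absolute value. It remains to show, for $x'\in\mathcal N$, that
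\begin{equation}\label{eq:double}
\big|[\bar g_\theta^\tau(x')-\bar g_\theta(x)]-[\bar g_{\tth}^\tau(x')-\bar g_{\tth}(x)]\big|\le C\tau\Delta .
\end{equation}

Velocities and accelerations are functions of the full configuration. Let $\Phi_\theta(X_1,X_2)$ be $g$ with its velocities evaluated at $X_1$ and its acceleration at $X_2$. The forces are $C^{1,1}$, so $\Phi_\theta$ is $C$-Lipschitz on the convex set of pairs of configurations of diameter at most $R_\tau$. For hidden positions $y$, let $X=(x,y)$ and $X'=(x',y)$, and let $X'_\theta(t)$ be the solution starting at $X'$. The first bracket in \eqref{eq:double} is the expectation over $y$ of
\[
\mathcal R_\theta(y)=\frac1\tau\int_0^\tau\big[\Phi_\theta(X',X_\theta'(t))-\Phi_\theta(X,X)\big]\,dt .
\]
Since $|\mathcal R_\theta|,|\mathcal R_{\tth}|\le C\tau$, we obtain \eqref{eq:double} with $\Delta=1$.

With the choice \eqref{eq:Delta}, the function $\Phi_\theta-\Phi_{\tth}$ is $C\Delta$-Lipschitz. Also $|X_\theta'(t)-X_{\tth}'(t)|\le C\tau\Delta$ by Gronwall's inequality, since the Lipschitz constant of \eqref{eq:ode} in the maximum norm does not depend on $N$. Hence $|\mathcal R_\theta-\mathcal R_{\tth}|\le C\tau\Delta$. The two laws of $y$ differ by at most $C\Delta$ in total variation, which costs another $C\tau\Delta$.
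\end{proof}

For $n_0\le n,n'\le n_1$ and admissible $(z,z')$, define
\[
S_0=\frac{\E^h[Q^n(Q')^{n'}]}{c_nc_{n'}h^{2d}},\qquad
S_1=\frac{\E^h[Q^n(Q')^{n'}\,e\cdot\dot x_1]}{c_nc_{n'}h^{2d}},\qquad
S_2=\frac{\E^h[Q^n(Q')^{n'}\,W]}{c'_nc_{n'}h^{2d}} .
\]
By Proposition~\ref{prop:limit} and Lemma~\ref{lem:profile}(iii), $S_j=\Lambda_j+\cE_j$ with $|\cE_j|\le Ch^{1/4}$, where
\begin{equation}\label{eq:Lambda}
\Lambda_0=\sum_{p,q}b_p^nb_q^{n'}\omega_{pq},\qquad
\Lambda_1=\sum_{p,q}b_p^nb_q^{n'}\!\int e\cdot v\,d\pi_{pq},\qquad
\Lambda_2=\sum_{p,q}b_p^{n+1}b_q^{n'}\!\int e\cdot w\,d\pi_{pq}.
\end{equation}
Here $\omega_{pq}$ is the mass of $\pi_{pq}$. Write $\int(w+v)\,d\pi_{pq}=\omega_{pq}V_{pq}$. By independence,
\begin{align}
\omega_{pq}(z,z')&=m_p(m_q-1_{p=q})\,\mu_p(z)\mu_q(z'),\label{eq:omega}\\
V_{pq}(z,z')&=J^{pq}(z'-z)+\sum_{a=1}^K(m_a-1_{a=p}-1_{a=q})\int_Df^{pa}(y-z)\mu_a(y)\,dy .\label{eq:V}
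\end{align}
These formulas define $\omega_{pq}$ and $V_{pq}$ on all of $D^2$.

\begin{lemma}\label{lem:Lambda}
Let $\eta=h^{1/4}(\kappa+\Delta)$. Then $|\Lambda_j(\theta)-\Lambda_j(\tth)|\le C\eta$ for $j=0,1,2$.
\end{lemma}

\begin{proof}
The quantity $h^AS_j$ is a polynomial with bounded coefficients in the conditional moments of Lemma~\ref{lem:moments}, and these moments are bounded by $C$. Therefore
\[
|S_j(\theta)-S_j(\tth)|\le Ch^{-A}\tau(\kappa+\Delta)=Ch(\kappa+\Delta).
\]
It remains to prove that $|\cE_j(\theta)-\cE_j(\tth)|\le Ch^{1/4}\Delta$. This is clear if $\Delta\ge t_0:=1/(2B)$ or $\Delta=0$.

Otherwise $\Delta$ is given by \eqref{eq:Delta}. For $|t|\le t_0$ define $\theta_t=\theta+t(\tth-\theta)/\Delta$, by combining the kernels on $[0,R]$ and the densities $\mu_q$ linearly. The resulting functions $\mu_q$ are positive probability densities, and the norms on which Appendix~\ref{app:local} depends are at most $B+1$. So $|\cE_j(\theta_t)|\le Ch^{1/4}$ on $[-t_0,t_0]$.

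Now $Q_\circ$, $Q_\circ'$ and $\dot x_1$ are linear in the kernels, $W$ is quadratic, and the hidden density is a product of $N-8$ factors affine in $t$. Hence $\cE_j(\theta_t)$ is a polynomial in $t$ of degree at most $C_0N$. By Markov's inequality, a polynomial of degree $k$ bounded by $a$ on $[-t_0,t_0]$ has derivative bounded by $k^2a/t_0$ there. Since $\theta_0=\theta$ and $\theta_\Delta=\tth$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stab}]
With either meaning of $\Delta$ we have $\eta\le Ch^{1/4}$, so $\eta$ is as small as needed.

\emph{Step 1: the slopes.}
Fix one admissible pair and take $n'=n_0$. Then $\Lambda_0=\sum_pa_pb_p^n$, where $a_p=\sum_qb_q^{n_0}\omega_{pq}\ge1/C$ because $n_0$ is even. Fix $p$, and combine the estimates of Lemma~\ref{lem:Lambda} for $n_0\le n\le n_1$ using the coefficients of the polynomial
\[
t^{n_0}\prod_{q\ne p}(t-b_q)\prod_{q}(t-\tilde b_q).
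\]
It vanishes at every $\tilde b_q$ and at every $b_q$ with $q\ne p$. The numbers $0,b_1,\dots,b_K$ are $1/(B\bar N)$-separated, so we obtain
\[
\prod_q|b_p-\tilde b_q|\le C\eta .
\]
Thus each $b_p$ lies within $(C\eta)^{1/K}$ of some $\tilde b_q$. By separation this matching is a bijection, and the other factors in the product are at least $1/C$. The matching fixes the label $1$, because \eqref{eq:mean} and Lemma~\ref{lem:moments} give $|b_1-\tilde b_1|\le Ch^{1/4}$. After relabeling,
\[
|b_p-\tilde b_p|\le C\eta\qquad\text{for all }p .
\]

\emph{Step 2: masses and mean velocities.}
Replacing $\tilde b$ by $b$ in the powers appearing in $\Lambda_j(\tth)$ costs $C\eta$. The Vandermonde matrix $(b_p^n)$, with $n_0\le n<n_0+K$ and $1\le p\le K$, has an inverse of norm at most $C$. Invert it in both indices of \eqref{eq:Lambda}. Since $|b_p|\ge1/C$, $\omega_{pq}\ge1/C$ and $e$ is arbitrary, we get
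\begin{equation}\label{eq:omegaV}
|\omega_{pq}-\tilde\omega_{pq}|+|V_{pq}-\tilde V_{pq}|\le C\eta
\end{equation}
at every admissible pair.

Every pair in $D^2$ lies within $C\delta$ of an admissible one. To see this, contract both points toward a fixed interior point until they are $4\delta$ from the boundary, and then move $z'$ by $2\delta$ away from $z$. By \eqref{eq:omega} and \eqref{eq:V}, the differences in \eqref{eq:omegaV} are $C\Delta$-Lipschitz, and $\delta\Delta\le\eta$. So \eqref{eq:omegaV} holds on all of $D^2$.

\emph{Step 3: the population sizes.}
Carry out Steps 1 and 2 with $\Delta=1$. Integrating $\omega_{pp}$ over $D^2$ gives
\[
|m_p(m_p-1)-\tilde m_p(\tilde m_p-1)|\le C\eta<1 .
\]
Hence $N_p=\tilde N_p$ for all $p$.

\emph{Step 4: the kernels and densities.}
We may now repeat Steps 1 and 2 with $\Delta$ as in \eqref{eq:Delta}. The matching is to the nearest value, so no further relabeling occurs. Integrating $\omega_{pp}$ in $z'$ gives $\|\mu_p-\tilde\mu_p\|_\infty\le C\eta$. By \eqref{eq:V},
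\[
J^{pq}(z'-z)=V_{pq}(z,z')-V_{pq}(z,z).
\]
With \eqref{eq:J} this gives $r\,|\phi^{pq}(r)-\tilde\phi^{pq}(r)|\le C\eta$ on $[0,R]$.

Let $\Delta_0$ be defined like \eqref{eq:Delta}, with supremum norms in place of the $C^3$ and $C^1$ norms. Every point of $[0,R_\tau]$ lies within $Ch^{1/8}$ of $[h^{1/8},R]$, and $\phi^{pq}-\tilde\phi^{pq}$ is $\Delta$-Lipschitz. Therefore
\[
\Delta_0\le Ch^{1/8}(\kappa+\Delta).
\]
The interpolation inequality $\|\psi\|_{C^3}\le C_0\|\psi\|_\infty^{1-3/s}\|\psi\|_{C^s}^{3/s}$ holds on $[0,R_\tau]$ and on $D$, and gives $\Delta\le C\Delta_0^{1-3/s}$. So
\[
\Delta_0\le C\kappa+Ch^{1/8}\Delta_0^{1-3/s}.
\]
Consequently either $\Delta_0\le2C\kappa$ or $\Delta_0^{3/s}\le2Ch^{1/8}$. In both cases $\Delta_0\le C(\kappa+h^{s/24})$. Since $h^{s/24}=\tau^{\beta s}$ and $\dist(\theta,\tth)\le\Delta_0$, the theorem follows.
\end{proof}

\section{Finite sample analysis and lower bounds}\label{app:rates}

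\begin{lemma}\label{lem:chi}
Let $\sigma>0$, $\tau\le1$ and $\theta\in\Theta$. Let $\tth$ have independent initial positions and the same population sizes. Suppose its kernels and densities $\tilde\mu_q$ are within $\varepsilon\le1/(2B)$ of those of $\theta$ in the supremum norm. Then
\[
\chi^2(P^\tau_\theta\,\|\,P^\tau_{\tth})\le\exp(C_0N\varepsilon^2)-1 .
\]
\end{lemma}

\begin{proof}
Adding the hidden initial positions to the data can only increase $\chi^2$. Let $\mathsf v,\tilde{\mathsf v}$ be the noiseless velocities in \eqref{eq:data}, as functions of the initial configuration. For the enlarged data,
\[
1+\chi^2=\int\frac{\rho^2}{\tilde\rho}\exp\big(|\mathsf v-\tilde{\mathsf v}|^2/\sigma^2\big).
\]
Both flows stay bounded up to time $1$ and the forces of $\theta$ are Lipschitz, so Gronwall's inequality gives $|\mathsf v-\tilde{\mathsf v}|\le C_0\varepsilon$. Finally, $\int\mu_q^2/\tilde\mu_q=1+\int(\mu_q-\tilde\mu_q)^2/\tilde\mu_q\le1+C_0\varepsilon^2$.
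\end{proof}

Recall that $\chi^2$ dominates $d_H^2$ and the Kullback--Leibler divergence. It also dominates the second moment of the log-likelihood ratio, because $t\log^2t\le(t-1)^2$. A ball of $C^s$ on $[0,2R]$ or on $D$ has supremum-norm entropy $O(\varepsilon^{-d/s})$, and there are at most $\bar N^K$ choices of sizes. Lemma~\ref{lem:chi} therefore bounds the Hellinger covering number $\mathsf N(\varepsilon)$ of $\{P_\theta^\tau:\theta\in\Theta\}$, uniformly in $\tau\le1$:
\begin{equation}\label{eq:entropy}
\log\mathsf N(\varepsilon)\le C_0\bar N^{C_0}\varepsilon^{-d/s}.
\end{equation}

We use two standard results on $M$ independent observations from a dominated family.
\begin{enumerate}
\item[(I)] (Le Cam and Birg\'e \cite{Birge}.) If $M\varepsilon^2\ge\max(1,\log\mathsf N(\varepsilon))$, then some estimator with values in the family has Hellinger risk at most an absolute constant times $\varepsilon$, uniformly over the family.
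\item[(II)] (Ghosal, Ghosh and van der Vaart; see \cite[Sections 8.2--8.3]{GV}.) Let $\varepsilon_M\to0$ and $M\varepsilon_M^2\to\infty$. The family and the prior may depend on $M$. Suppose the prior gives mass at least $e^{-C_1M\varepsilon_M^2}$ to the set where $P_0\log(p_0/p)$ and $P_0\log^2(p_0/p)$ are at most $C_1\varepsilon_M^2$. Suppose a set $\mathcal S$ has $\log\mathsf N(\varepsilon_M)=O(M\varepsilon_M^2)$ and $\Pi(\mathcal S^c)\le e^{-C_2M\varepsilon_M^2}$, with $C_2$ large enough in terms of $C_1$. Then for some $L$ the posterior mass of $\mathcal S\cap\{d_H(P,P_0)\le L\varepsilon_M\}$ tends to $1$ in probability.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Note that $\varepsilon_M^{-d/s}=M\varepsilon_M^2$ and $\tau_M^{-4d-2}\varepsilon_M=\tau_M^{\beta s}=M^{-\alpha_s}$.

(a) By (I) and \eqref{eq:entropy}, some $\hat\theta\in\Theta$ has Hellinger risk at most $C_0\bar N^{C_0}\varepsilon_M$. Take expectations in Theorem~\ref{thm:stab}.

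(b) Here constants may depend on $\theta_0$, $\bar N$ and the prior. Let $\xi$ be the vector of all $\xi^{pq}$ and $\xi_q$, and let $\xi_0$ be the vector of the true $\phi^{pq}$ and $w_q$. Some $C^s$ ball contains $\xi$ with probability at least $1/2$, and it is covered by $\exp(CM\varepsilon_M^2)$ supremum-norm balls of radius $\varepsilon_M$. Anderson's inequality then gives $\PP(\|\xi\|_\infty\le\varepsilon_M)\ge\frac12e^{-CM\varepsilon_M^2}$. Since $\lambda_M\le1$, the Cameron--Martin inequality yields
\[
\PP(\|\lambda_M\xi-\xi_0\|_\infty\le\varepsilon_M)\ge
\exp\Big(-\frac{\|\xi_0\|^2_{\rm RKHS}}{2\lambda_M^2}\Big)\,\PP(\|\xi\|_\infty\le\varepsilon_M)\ge e^{-C'M\varepsilon_M^2}.
\]
The true sizes have a fixed positive prior probability. With Lemma~\ref{lem:chi}, this verifies the prior mass condition of (II).

By Fernique's theorem, $\PP(\|\lambda_M\xi\|_{C^s}>B_1)\le Ce^{-cB_1^2M\varepsilon_M^2}$. Choose $B_1$ large. Then choose $B$ so large that $\theta_0$ is a $B$-nondegenerate member of $\mathcal S=\Theta(s,B,\bar N)$, and that $\|\lambda_M\xi\|_{C^s}\le B_1$ implies $\theta\in\mathcal S$. By \eqref{eq:entropy}, (II) applies to $\mathcal S$. On the resulting set, Theorem~\ref{thm:stab} gives $\dist(\theta_0,\theta)=O(M^{-\alpha_s})$.
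\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use Le Cam's two-point bound: if two laws of the whole sample are within $1/2$ in total variation, then the maximal risk is at least one eighth of the distance between the two parameters.

(a) Add the constant $cM^{-1/2}$ to $\phi^{pq}$, with $c$ small, and apply Lemma~\ref{lem:chi}.

(b) Let all agents of species 1 be tagged, and choose $\tau_0$ so that all distances stay below $2R$ up to time $\tau_0$. Let $\chi\in C_c^\infty((\frac12,1))$ equal $1$ on an interval. For large $k$ put
\[
\phi^{22}_\pm(r)=\pm c_0k^{-s}\chi(r)\sin(kr),
\]
with $c_0>0$ small enough that $\|\phi_\pm^{22}\|_{C^s}\le1$. Since $\phi^{21}=0$, the midpoint of the two hidden agents and the direction $e$ between them do not move. If $r$ is their initial distance, their distance at time $t$ is $r+\Xi(t;r,\vartheta)/k$, where
\[
\dot\Xi=-\frac{2c_0k^{1-s}}N\,(r+\Xi/k)\,\chi(r+\Xi/k)\sin(\vartheta+\Xi),\qquad\Xi(0)=0 .
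\]
Here $\vartheta=kr$ for the sign $+$ and $\vartheta=kr+\pi$ for the sign $-$. Regard $r$ and $\vartheta$ as independent variables. Then $\Xi$ is $2\pi$-periodic in $\vartheta$ and vanishes for $r\notin\operatorname{supp}\chi$. Its derivatives in $r$ of every order are bounded uniformly in $k$.

For $r<1$, write the coordinates of the midpoint as $(1-r|e_j|/2)\zeta_j$ with $\zeta\in[-1,1]^d$. In the variables $(r,e,\zeta)$, the uniform law has density proportional to $r^{d-1}\prod_j(1-r|e_j|/2)$, a polynomial in $r$. Because $f^{11}$ and $f^{12}$ are smooth, the velocities of species 1 at times $0$ and $\tau$ are smooth in $(r,\vartheta)$. Their $r$-derivatives are bounded uniformly in $k$, $\tau$, $e$, $\zeta$ and the initial positions of species 1.

Condition on those initial positions. The difference between the two densities of the noisy velocities at a point $Z$ then has the form $\iiint\Psi(r,kr)\,dr\,de\,d\zeta$. The function $\Psi$ vanishes for $r\notin\operatorname{supp}\chi$ and satisfies
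\[
\Psi(r,\vartheta+\pi)=-\Psi(r,\vartheta),\qquad
|\partial_r^j\Psi|\le C_j\,e^{-|Z|^2/(4\sigma^2)}\quad(j\ge0).
\]
The function $\Psi_1(r,\vartheta)=-\frac12\int_\vartheta^{\vartheta+\pi}\Psi(r,t)\,dt$ has the same properties, and $\partial_\vartheta\Psi_1=\Psi$. Integrating the derivative of $r\mapsto\Psi_1(r,kr)$ gives
\[
\int\Psi(r,kr)\,dr=-\frac1k\int(\partial_r\Psi_1)(r,kr)\,dr .
\]
Iterate $j$ times and integrate in $Z$. The laws of one experiment are then within $C_j'k^{-j}$ in total variation, and those of $M$ experiments are within $MC_j'k^{-j}$.

Take $k=(2C_j'M)^{1/j}$, enlarging $C_j'$ so that $k$ is large. Then $\|\phi^{22}_+-\phi_-^{22}\|_\infty\ge2c_0k^{-s}$, so the risk is at least $cM^{-s/j}$. Choosing $j\ge s/a$ completes the proof.
\end{proof}

\end{document}
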